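# How Far into the Tails Can Subsampling Reach? Sharp Sample Complexity for Differentially Private Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many i.i.d. records are needed to learn an $\alpha$-tail probability of an estimator that runs on $m$ records, up to a small relative error. For an arbitrary estimator the answer is of order $m/\alpha$. We show that for an $\varepsilon$-differentially private estimator, with $\varepsilon$ fixed, it drops to order $m\log(1/\alpha)$. More generally, for every nontrivial privacy trade-off function and all sufficiently large $m$, we determine the worst-case sample complexity up to absolute constants, and we show that subsampling attains it.

We use this to convert black-box private estimators with a known scaling rate into private confidence intervals (CIs). The method chooses the subsample size from the data. It randomizes the number of subsamples, which makes its cost in $\varepsilon$ independent of that number. For estimators with continuous distributions, we bound the *relative* error of the miscoverage probability in finite samples, in terms of how well the estimator's rescaled tails agree across sample sizes.

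## 1 Introduction and related work

A confidence interval at significance level $\alpha$ is built from the $\alpha/2$ tails of an estimator's sampling distribution. Often $\alpha$ is very small, for instance after a multiple-testing correction. An additive error bound is then of little use, and one needs the miscoverage probability to be $\alpha(1\pm\gamma)$ for a small $\gamma$. The same need arises in certifying that a learning algorithm rarely fails.

Subsampling [1] is the most general tool for estimating a sampling distribution. It recomputes the estimator on random subsets of $m$ out of $n$ records. Hoeffding's bounds for U-statistics [2] give small relative error at level $\alpha$ once $n\gg m/\alpha$. In general no method does better, because the tail event may be caused by a type of record that is too rare to appear in the data.

**Differential privacy.** Private CIs have been derived from the bootstrap [3], the $m$-out-of-$n$ bootstrap [4] and the bag of little bootstraps [5]. Our starting point is the `PrivSub` algorithm of Shoham, Shenfeld, Velner-Harris and Ligett [6]. It runs any differentially private (DP) [7] estimator on $T$ subsamples and rescales two order statistics of the results. For fixed $\alpha$ it is asymptotically valid and tight, given a continuous limit law and negligible privacy noise.

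Those authors leave open the finite-sample choice of $m$ and $T$, and identify composition over the $T$ runs as the main constraint. The constraint is severe for small $\alpha$, since $T$ must be at least of order $1/\alpha$. Pandey, Sarkar, Loh and Mukherjee [8] avoid composition by perturbing only the final quantile. Their method requires a bound on the global or smooth sensitivity of the statistic, and takes the validity of non-private resampling as an assumption.

These works treat privacy as a source of error. It is also known that privacy makes output probabilities concentrate multiplicatively [9, 10, 11]. For a subsampled $\varepsilon$-DP estimator with $\varepsilon$ fixed, that argument requires $n\gg m^2$. This excludes the usual choice $m=n^{2/3}$.

**Our approach.** Delete records one at a time, starting from an infinite sample. The subsampling probability of an event is then a martingale [12]. Privacy limits how much one record can raise this probability, and an entropy inequality limits how many records can raise it. Combining the two at every scale gives the right order for the variance of the martingale.

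To release a tail quantile we run a secret, random number of subsamples (Algorithm 1). This extends the random stopping used in private selection [13, 14] from the maximum to an arbitrary order statistic. Algorithm 2 combines such quantiles across subsample sizes by a version of Lepski's method [15, 16].

> **Algorithm 1: `RandQuant`$(\mathcal M,m,a,r,b)$**
>
> 1. Draw $\xi\sim\mathrm{Lap}(b)$ and then $T\sim\mathrm{Poisson}(re^{-\xi}/a)$. Keep both secret.
> 2. Run $\mathcal M$ on each of $T$ independent subsamples of size $m$.
> 3. Return the $r$-th largest result, or $-\infty$ if $T<r$.

> **Algorithm 2: `TailSub`**
>
> **Require:** dataset $\boldsymbol\omega$ of size $n$, level $\alpha$, DP estimators $\mathcal M_k$ on $k$ records, scalings $\tau_k$. The quantities $\ell,\gamma_k,\mathcal G$ are given in (4).
>
> 1. Set $\tilde\theta\gets\mathcal M_n(\boldsymbol\omega)$.
> 2. Set $\underline\theta\gets\tilde\theta$. For $k\in\mathcal G$ in increasing order:
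>    - $y_k^\pm\gets$ `RandQuant`$\big(\mathcal M_k,\ k,\ \tfrac\alpha2e^{\mp3\gamma_k},\ \lceil24\ell/\gamma_k^2\rceil,\ \gamma_k/(4\ell)\big)$;
>    - $\theta_k^\pm\gets\tilde\theta-\frac{\tau_k}{\tau_n-\tau_k}(y_k^\pm-\tilde\theta)$;
>    - $\underline\theta\gets\operatorname{median}(\underline\theta,\theta_k^-,\theta_k^+)$.
> 3. Repeat step 2 with $-\tilde\theta$ and $-\mathcal M_k$, and negate the result to obtain $\overline\theta$.
> 4. Return $[\underline\theta,\overline\theta]$.

**Contributions.** All results are for i.i.d. data. Our main result (Theorems 3.1 and 3.2) determines the worst-case number of records needed to distinguish a tail probability $\alpha$ from $(1+\gamma)\alpha$. It covers every nontrivial privacy trade-off function, and subsampling attains it. The lower bound requires that $m$ is not too small. For constant $\gamma$ and constant failure probability, the answer is as follows.

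| Guarantee satisfied by the estimator | Records necessary and sufficient |
|---|---|
| None | $\Theta(m/\alpha)$ |
| $\varepsilon$-DP, with $e^\varepsilon\le\frac1{2\alpha}$ | $\Theta\big(m\frac{e^\varepsilon}{1+\varepsilon}\log\frac1\alpha\big)$ |
| $(\varepsilon,\delta)$-DP, with $e^\varepsilon\le\frac1{2\alpha}$ | $\Theta\big(m\frac{e^\varepsilon}{1+\varepsilon}\log\frac1\alpha+m\frac\delta\alpha\big)$ |
| $\mu$-Gaussian DP, with $\mu$ fixed and $\alpha\to0$ | $m\exp\big((\mu+o(1))\sqrt{2\log(1/\alpha)}\big)$ |

For fixed $\varepsilon$, this replaces the requirement $n\gg\min(m/\alpha,m^2)$ by $n\gg m\log(1/\alpha)$. The theorem also gives the exact order of the additional cost of making the answer itself private, under a mild condition on the trade-off function.

We then analyze `TailSub`. Given $\varepsilon$-DP estimators, it is $\frac54\varepsilon$-DP at every level $\alpha\le1/4$ (Corollary 4.2). Suppose the scalings are known, the full-sample estimate has a continuous distribution, and $\varepsilon$ is fixed. Then the miscoverage probability has relative error $O\big(\sqrt{m\log(1/\alpha)\log(n/\alpha)/n}\big)$ (Theorem 4.4). Here $m$ is any size on the algorithm's grid beyond which the rescaled tails agree to the corresponding accuracy, and the algorithm does not need to know it.

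## 2 Preliminaries and notation

Records are drawn i.i.d. from an arbitrary distribution $P$ on a space $\Omega$, and $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $\Phi$ for the standard normal CDF.

### 2.1 Subsampling

A *subsample* $\boldsymbol\omega(S)$ consists of $m$ records drawn without replacement, in random order. Given a mechanism $\mathcal M$ on $m$ records and a measurable function $\phi$ from its outputs to $[0,1]$, define
$$p=\mathbb E\,\phi(\mathcal M(\omega_1,\dots,\omega_m)),\qquad \hat p=\mathbb E\big[\phi(\mathcal M(\boldsymbol\omega(S)))\mid\boldsymbol\omega\big].$$
When $\phi$ is the indicator of an event, these are its sampling probability and its subsampling probability.

### 2.2 Differential privacy

Two datasets are neighbors if they differ in one record.

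**Definition 2.1 (Power curve [17]).** A *power curve* is a continuous, concave, nondecreasing map $\pi:[0,1]\to[0,1]$ with $\pi(x)\ge x$, which is symmetric in the sense that $y\le\pi(x)$ if and only if $1-x\le\pi(1-y)$. A mechanism is *$\pi$-private* if
$$\mathbb P(\mathcal M(\boldsymbol\omega)\in E)\le\pi\big(\mathbb P(\mathcal M(\boldsymbol\omega')\in E)\big)$$
for all neighbors $\boldsymbol\omega,\boldsymbol\omega'$ and all events $E$.

The function $1-\pi$ is the usual trade-off function. The standard examples are:

- $(\varepsilon,\delta)$-DP, with $\pi(x)=\min\{e^\varepsilon x+\delta,\ 1-e^{-\varepsilon}(1-\delta-x),\ 1\}$;
- $\mu$-Gaussian DP, with $\pi(x)=\Phi(\Phi^{-1}(x)+\mu)$;
- no privacy, with $\pi\equiv1$.

Let $\Lambda(x)=\pi(x)/x$. This is the largest ratio of true to false positives that a membership attack can achieve at false positive rate $x$. By concavity, $\Lambda$ is nonincreasing.

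**Definition 2.2 (Tail complexity).** For $\alpha\in(0,1]$, let
$$v_\pi(\alpha)=\sup_{\alpha\le x\le1}\frac{\Lambda(x)}{\log(e\Lambda(x))}\log\frac{e\pi(x)}{\alpha}=\sup_{\alpha\le x\le1}\Lambda(x)\left(1+\frac{\log(x/\alpha)}{\log(e\Lambda(x))}\right).\tag{1}$$

This quantity is nonincreasing in $\alpha$ and nondecreasing in $\pi$. Taking $x=\alpha$ and $x=1$, and using that $\Lambda$ is nonincreasing, gives
$$\max\{\Lambda(\alpha),\log(e/\alpha)\}\le v_\pi(\alpha)\le\Lambda(\alpha)\log(e/\alpha).\tag{2}$$

We use basic composition and two further facts.

- *Amplification* [18, Theorem 9]. Running an $(\varepsilon,\delta)$-DP mechanism on one subsample is $(\varepsilon_{\rm amp},\delta m/n)$-DP, where $\varepsilon_{\rm amp}=\log(1+\frac mn(e^\varepsilon-1))$.
- *Reduction to pure DP* [19]. If two distributions are $(\varepsilon,\delta)$-indistinguishable, then each can be moved by at most $\delta$ in total variation to obtain an $(\varepsilon,0)$-indistinguishable pair.

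## 3 Tail accuracy of subsampling

**Theorem 3.1 (Relative accuracy).** There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal M$ be $\pi$-private, $n\ge2m$, $\alpha\in(0,1/2]$ and $\gamma\in(0,1]$. If $p\le\alpha$, then
$$\mathbb P\big(\hat p\ge(1+\gamma)\alpha\big)\le2\exp\left(-\frac{n\gamma^2}{C_0\,m\,v_\pi(\alpha)}\right).$$
If $p\ge\alpha$, then $\mathbb P(\hat p\le(1-\gamma)\alpha)$ satisfies the same bound.

No other use of the data improves on this. Consider testing $p\le\alpha$ against $p\ge(1+\gamma)\alpha$, with error probability at most $\beta$ under every $P$. The test may use a full description of $\mathcal M$ and $\phi$. It must be $\varepsilon'$-DP, where $\varepsilon'=\infty$ means no constraint. Let $n^*$ be the smallest sample size at which such a test exists for every $\Omega$, every $\pi$-private $\mathcal M$ on $m$ records, and every $\phi$.

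**Theorem 3.2 (Sample complexity).** Let $\alpha\le1/4$ and $\gamma,\beta\le1/16$. If $\pi(1/4)\ge1/2$ and $m\ge\log_2(2/\alpha)$, then for every $\varepsilon'\in(0,\infty]$,
$$n^*\asymp m\left(\frac{v_\pi(\alpha)}{\gamma^2}+\frac{\Lambda(\alpha)}{\gamma\varepsilon'}\right)\log\frac1\beta .$$
The upper bound holds for all $\pi$ and $m$. For $\varepsilon'=\infty$, the lower bound also holds for every $\pi$ other than the identity, once $m$ is large enough in terms of $\pi,\alpha,\gamma$.

The condition $\pi(1/4)\ge1/2$ holds for $(\varepsilon,\delta)$-DP whenever $\varepsilon\ge\log2$. The table in Section 1 follows by evaluating (1), which we do in Claim A.1.

Under pure DP, subsampling remains informative even when $\log(1/p)$ exceeds $n/m$.

**Theorem 3.3 (Accuracy of the exponent).** If $\mathcal M$ is $\varepsilon$-DP, $p>0$ and $n\ge4e^\varepsilon m$, then
$$\mathbb E\left|\log\frac{\hat p}{p}\right|\le1+8e^\varepsilon\frac mn\log\frac1p .\tag{3}$$

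For fixed $\varepsilon$, it follows that $\log\hat p/\log p\to1$ in probability whenever $m/n\to0$ and $p\to0$, however fast $p$ decreases. Without privacy, $\hat p$ can equal $0$ with high probability as soon as $p\ll m/n$.

The three theorems are proved in Appendix A.

## 4 Privacy and accuracy of `TailSub`

Let $\alpha\le1/4$, and let each $\mathcal M_k$ be a real-valued $(\varepsilon,\delta)$-DP estimator on $k$ records. Define
$$\begin{gathered}\ell=\log\frac n\alpha,\qquad \bar v=\frac{e^\varepsilon}{1+\varepsilon}\log\frac1\alpha+\frac\delta\alpha,\qquad\gamma_k=10\sqrt{\frac{C_0\bar v\,\ell\,k}{n}},\\ \mathcal G=\{k\in\{1,2,4,\dots\}:\gamma_k\le1/6\}.\end{gathered}\tag{4}$$
We assume that $\mathcal G$ is nonempty, which implies $n\ge3600$ and $|\mathcal G|\le\log_2n$. We also assume that $0<\tau_k<\tau_n$ for $k\in\mathcal G$.

**Privacy.** Composition charges for each of the $T$ runs. With $T$ randomized, the cost in $\varepsilon$ depends only on the relative precision $b$.

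**Theorem 4.1.** Let $\mathcal M$ be real-valued and $(\varepsilon,\delta)$-DP. Let $a>0$, $r\in\mathbb N$ and $b\in(0,1)$. Then `RandQuant`$(\mathcal M,m,a,r,b)$ is $(\varepsilon_1,\delta_1)$-DP, where
$$\varepsilon_1=\Big(2+\frac1b\Big)\varepsilon_{\rm amp},\qquad\delta_1=(1+e^{\varepsilon_1})\,\mathbb E[T]\,\frac{\delta m}n,\qquad \mathbb E[T]=\frac{r}{a(1-b^2)}.$$

*Proof.* Fix a dataset. Let $Q$ be the law of one subsampled run, let $\bar Q(y)=Q((y,\infty))$, and let $Y$ be the output. Given $\xi$, the number of results above $y$ is Poisson with mean $re^{-\xi}\bar Q(y)/a$. Hence
$$\mathbb P(Y>y)=\mathbb P(V<\bar Q(y)),\qquad V=ae^\xi\,\Gamma_r/r,\tag{5}$$
where $\Gamma_r$ is an independent Gamma$(r,1)$ variable.

The variable $\log V$ is a Laplace variable plus an independent term, so its log-density is $(1/b)$-Lipschitz. The density $g$ of $V$ therefore satisfies $g(x)\le e^{(1+1/b)|\log(x/x')|}g(x')$. For $I=(y,y']$, (5) gives
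$$\mathbb P(Y\in I)=Q(I)\int_0^1g\big(\bar Q(y')+tQ(I)\big)\,dt .$$

Suppose first that $\delta=0$. On a neighboring dataset, $Q(I)$ and the argument of $g$ each change by a factor of at most $e^{\varepsilon_{\rm amp}}$. So $\mathbb P(Y\in I)$ changes by a factor of at most $e^{\varepsilon_1}$, and this extends from intervals to Borel sets. The remaining mass, $\mathbb P(Y=-\infty)=\mathbb P(V\ge1)$, does not depend on the data.

For $\delta>0$, replace the two laws of a single run by an $(\varepsilon_{\rm amp},0)$-indistinguishable pair. This moves each output law by at most $\mathbb E[T]\delta m/n$ in total variation. ∎

**Corollary 4.2.** `TailSub` is $\big(\frac54\varepsilon,\ 9e^\varepsilon\delta\alpha^{-1}\log_2n\big)$-DP. The expected total size of its subsamples is at most $4n\alpha^{-1}\log_2n$.

*Proof.* We have $e^\varepsilon-1\le2\varepsilon e^\varepsilon/(1+\varepsilon)\le2\varepsilon\bar v$. A call at size $k$ therefore has
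$$\varepsilon_1\le\frac{5\ell}{\gamma_k}\cdot\frac kn\cdot2\varepsilon\bar v\le\frac{\gamma_k\,\varepsilon}{10}.$$
There are four calls per size, and $\sum_{k\in\mathcal G}\gamma_k\le\frac16(1-2^{-1/2})^{-1}<0.6$. The calls thus cost at most $\varepsilon/4$ in total.

Each call has $kr\le25\ell k/\gamma_k^2\le n/4$, $a\ge0.3\alpha$ and $b\le1/24$. Hence $k\,\mathbb E[T]\le n/\alpha$ and $\delta_1\le2e^\varepsilon\delta/\alpha$. Summing over the calls and composing with $\mathcal M_n$ completes the proof. ∎

**Validity and tightness.** Let $\theta^*$ be the quantity of interest, and let
$$Z_k=\tau_k\big(\mathcal M_k(\omega_1,\dots,\omega_k)-\theta^*\big).$$
Subsampling uses $Z_k$ as a stand-in for $Z_n$. The next definition measures the error of that substitution near level $\alpha$.

**Definition 4.3 (Tail discrepancy).** Let
$$\Delta(k)=\sup\left|\log\frac{\mathbb P(sZ_k>z)}{\mathbb P(sZ_n>z)}\right|,$$
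where the supremum is over $s=\pm1$ and all $z$ with $\mathbb P(sZ_n>z)\in[\frac\alpha{2e},\frac{e\alpha}2]$. A size $m\in\mathcal G$ is *admissible* if $\Delta(k)\le\gamma_k$ for all $k\in\mathcal G$ with $k\ge m$.

An *ideal lower endpoint at level $\alpha'$* is $\tilde\theta-z/\tau_n$, where $\mathbb P(Z_n>z)=\alpha'/2$. Ideal upper endpoints are defined symmetrically.

**Theorem 4.4.** Suppose that $Z_n$ has a continuous distribution. For every admissible $m$, the interval returned by `TailSub` satisfies
$$\left|\frac{\mathbb P(\theta^*\notin[\underline\theta,\overline\theta])}{\alpha}-1\right|\le12\gamma_m .$$
Moreover, let $c_\tau=\max_{k\in\mathcal G}\tau_n/(\tau_n-\tau_k)$. With probability at least $1-\alpha/n$, each endpoint is obtained from an ideal endpoint at a level in $[\alpha e^{-6\gamma_m},\alpha e^{6\gamma_m}]$ by multiplying its signed distance from $\theta^*$ by a factor in $[1,c_\tau]$.

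Suppose, for example, that $\alpha,\varepsilon,\delta$ are fixed and $Z_k$ has a continuous limit law. Then $\sup_{m\le k\le n}\Delta(k)\to0$ as $m\to\infty$, so there are admissible sizes with $\gamma_m\to0$. The interval is thus asymptotically valid and tight, with no subsample size supplied by the user.

The level may also shrink quickly. Take the Laplace-perturbed mean of a fixed nondegenerate distribution on $[0,1]$, with $\varepsilon$ fixed and $\tau_k=\sqrt k$. Cramér's moderate deviation theorem [20, Chapter VIII], applied conditionally on the noise, gives $\Delta(k)=O(\log^{3/2}(1/\alpha)/\sqrt k)$ once this quantity is small. The relative coverage error is then $O(\log(1/\alpha)(\ell/n)^{1/4})$, which vanishes whenever $\log(1/\alpha)=o(n^{1/5})$.

**On choosing $m$ and $T$.** By Theorem 4.1, under pure DP the expected number of subsamples is limited only by computation. For $m$, the automatic choice attains the best possible rate for the critical value when the discrepancy decays polynomially.

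**Corollary 4.5.** Fix $\varepsilon\ge\log2$, $\delta=0$ and $\rho>0$, and let
$$\eta=\big(\ell\log(1/\alpha)/n\big)^{\rho/(2\rho+1)}.$$
Consider all problems in which $Z_n$ has a continuous distribution and $\Delta(k)\le k^{-\rho}$ for all $k\le n$.

1. If $\eta$ is below a constant depending on $\varepsilon$, then Theorem 4.4 applies with $\gamma_m=O_\varepsilon(\eta)$. The algorithm does not use $\rho$.
2. Suppose that $\eta^{-1/\rho}\ge\log_2(4/\alpha)$. No procedure can, in all such problems and with probability at least $1-\alpha/n$, output a point at which the upper tail of $Z_n$ lies in $[\frac\alpha2e^{-c\eta},\frac\alpha2e^{c\eta}]$. This holds even for non-private procedures that know $\rho$ and $\theta^*$.

Part 2 concerns the accuracy of the critical value. It is not a lower bound on the coverage error, in which calibration errors can average out.

## 5 Discussion

The power curve of an estimator determines how much data is needed, in the worst case, to learn the tails of its sampling distribution. Pure, Gaussian and approximate DP differ sharply in this respect. At fixed privacy parameters, their costs are respectively logarithmic, subpolynomial and linear in $1/\alpha$. Under pure DP, subsampling reaches exponentially further into the tails than it can for arbitrary estimators.

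The CI construction has several limitations. It needs known scalings, and its guarantee is informative only when the tails agree across sample sizes, which privacy does not imply. The value of $T$, and hence the running time, must be hidden. Its work is of order $1/\alpha$ passes over the data, up to a logarithmic factor. We have not optimized the constants or run experiments. It would be useful to know when structure in the mechanism permits faster simulation of its rare events.

## References

[1] D. Politis, J. Romano, M. Wolf. *Subsampling*. Springer, 1999.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[3] Z. Wang, G. Cheng, J. Awan. Differentially private bootstrap: new privacy analysis and inference strategies. *JMLR*, 2025.

[4] H. Dette, C. Graw. Gaussian differential private bootstrap by subsampling. Preprint, 2025.

[5] K. Chadha, J. Duchi, R. Kuditipudi. Resampling methods for private statistical inference. Preprint, 2024.

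[6] T. Shoham, M. Shenfeld, N. Velner-Harris, K. Ligett. Differentially private nonparametric confidence intervals under minimal distributional assumptions. arXiv:2511.01303.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[8] S. Pandey, P. Sarkar, P.-L. Loh, D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460.

[9] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. *COLT*, 2016.

[10] R. Bassily, Y. Freund. Typical stability. Preprint, 2016.

[11] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

[12] R. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 1966.

[13] J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019.

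[14] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.

[15] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[16] A. Goldenshluger, A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[17] J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.

[18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.

[19] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[20] V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[21] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

[22] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

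[23] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[24] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*, 2018.

[25] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.

[26] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

[27] R. F. Barber, R. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428.

[28] Y. Luo, R. F. Barber. The limits of assumption-free tests for algorithm performance. Preprint, 2024.

[29] M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017.

[30] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. *ITCS*, 2023.

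[31] P. Bickel, A. Sakov. On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema. *Statistica Sinica*, 2008.

## A Complementary claims and missing proofs

### A.1 Evaluating the tail complexity

**Claim A.1.** For $\pi\equiv1$, we have $v_\pi(\alpha)=1/\alpha$. For $(\varepsilon,\delta)$-DP,
$$v_\pi(\alpha)\le\frac{2e^\varepsilon}{1+\varepsilon}\log\frac e\alpha+\frac{2\delta}\alpha,$$
and this is tight up to a constant when $e^\varepsilon\le1/(2\alpha)$. For $\mu$-Gaussian DP with $\mu>0$ fixed, $\log v_\pi(\alpha)\sim\mu\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$.

*Proof.* The map $\lambda\mapsto\lambda/\log(e\lambda)$ increases on $[1,\infty)$. For $\pi\equiv1$, the supremum in (1) is therefore attained at $x=\alpha$.

For $(\varepsilon,\delta)$-DP, if $\delta\le e^\varepsilon x$ then $\Lambda(x)\le2e^\varepsilon$, and the first form of (1) gives the first term. Otherwise $\Lambda(x)\le2\delta/x$, and the second form is at most $(2\delta/x)(1+\log(x/\alpha))\le2\delta/\alpha$. For tightness, take $x=e^{-\varepsilon}/2$ and $x=\alpha$.

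The Gaussian case follows from (2) and the standard estimate of the normal tail. ∎

### A.2 The effect of one record

For a function $g$ on the $m$-subsets of $[k]$, write $\mathbb Eg$ for its average and $A_i(g)$ for its average over the subsets containing $i$. Then $\frac1k\sum_iA_i(g)=\mathbb Eg$.

Let $h(w)=w\log w-w+1\ge0$. Since $h''(w)=1/w$,
$$(w-1)^2\le2\max(1,w)\,h(w).\tag{6}$$

The next lemma is a version of the entropy argument of [21] for subsets of fixed size.

**Lemma A.2.** If $0<g\le y$ and $u=\mathbb Eg$, then $\frac mk\sum_ih(A_i(g)/u)\le\log(y/u)$.

*Proof.* Let $w_i=A_i(g)/u$, so the $w_i$ average to $1$. Let $\nu$ have density $g/u$ with respect to the uniform law on subsets. Then $\nu(i\in S)=mw_i/k$. Jensen's inequality and then Maclaurin's inequality give
$$\mathbb E_\nu\log\frac{\prod_{i\in S}w_i}{g(S)/u}\le\log\mathbb E\prod_{i\in S}w_i\le m\log\Big(\frac1k\sum_iw_i\Big)=0 .$$
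Hence $\frac mk\sum_ih(w_i)=\frac mk\sum_iw_i\log w_i\le\mathbb E_\nu\log(g/u)\le\log(y/u)$. ∎

The following lemma is the main step. A record with a large multiplicative effect must act where the function is small, and truncating the function there reduces the entropy available to such records.

**Lemma A.3.** Let $k\ge2m$ and $\alpha\le1/2$. Let $f$ map the $m$-subsets of $[k]$ to $[0,1]$, with $f(S)\le\pi(f(S'))$ whenever $|S\setminus S'|=1$. Write $U=\mathbb Ef$ and $A_i=A_i(f)$, and let $B_i$ be the average of $f$ over the subsets avoiding $i$. Then:

1. $A_i\le\pi(B_i)$ and $A_i\le\pi(U)$.
2. If $U\le2\alpha$, then $\frac mk\sum_i(A_i-U)^2\le C\alpha^2v_\pi(\alpha)$.

*Proof.* Let $S$ be uniform among the subsets containing $i$. Obtain $S'$ by replacing $i$ with a uniform element outside $S$. Then $S'$ is uniform among the subsets avoiding $i$, and concavity gives $A_i\le\pi(B_i)$. The value $U$ lies between $A_i$ and $B_i$, so either $A_i\le U$ or $B_i\le U$. In both cases $A_i\le\pi(U)$.

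For part 2, write $v=v_\pi(\alpha)$ and $a_i=A_i/\alpha$.

*Records with $a_i\le16$.* Apply Lemma A.2 to $f+\alpha$. For these records $w_i=(A_i+\alpha)/(U+\alpha)\le17$, so (6) gives $(A_i-U)^2\le C\alpha^2h(w_i)$. Their total contribution is at most $C\alpha^2\log(e/\alpha)\le C\alpha^2v$.

*Truncation levels.* Let $J=\lfloor\log_2\Lambda(\alpha)\rfloor$. For $0\le j\le J$ define
$$x_j=\max\{x\in[\alpha,1]:\Lambda(x)\ge2^j\},\qquad g_j=\min(f,\pi(x_j)),\qquad\sigma_j=\frac1\alpha\mathbb E\big[\pi(f)\mathbf 1\{f>x_j\}\big].$$
Then $x_0=1$ and $\sigma_0=0$. If $f>x_j$ then $\Lambda(f)<2^j$. Summing a geometric series gives $\sum_j2^{-j}\pi(f)\mathbf 1\{f>x_j\}\le2f$, and therefore
$$\sum_{j=0}^J2^{-j}\sigma_j\le4.\tag{7}$$

In the coupling above, $f(S)\le g_j(S)+\pi(f(S'))\mathbf 1\{f(S')>x_j\}$. The law of $S'$ has density at most $k/(k-m)\le2$ with respect to the uniform law. Hence
$$A_i\le A_i(g_j)+2\alpha\sigma_j.\tag{8}$$
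Taking $x=x_j$ in (1) also gives
$$\log\frac{e\pi(x_j)}\alpha\le(1+j)2^{-j}v.\tag{9}$$

*Records with $a_i>16$.* Assign each such record to the group $I_j$, where $j\le J$ is the largest index with $4\sigma_j\le a_i$. Then $a_i\le t_j$, where $t_j=4\sigma_{j+1}$ for $j<J$ and $t_J=2^{J+2}$. The last case uses $A_i\le\pi(2\alpha)\le2\pi(\alpha)$. By (7), $\sum_j2^{-j}t_j\le36$.

Fix a nonempty $I_j$, so that $t_j>16$. The function $g_j+\alpha$ has mean in $[\alpha,3\alpha]$ and is at most $e\pi(x_j)$. For $i\in I_j$, (8) gives $A_i(g_j)\ge\alpha a_i/2$. So the ratio $w_i$ in Lemma A.2, applied to $g_j+\alpha$, is at least $a_i/6$.

For $a\ge16$ we have $h(a/6)\ge c\,a\log a$, and $a/\log a$ is increasing. Lemma A.2 and (9) now give
$$\frac mk\sum_{i\in I_j}a_i^2\le\frac{t_j}{\log t_j}\cdot\frac mk\sum_{i\in I_j}a_i\log a_i\le C\frac{t_j}{\log t_j}(1+j)2^{-j}v .$$
If $t_j\ge2^{j/2}$, then $\log t_j\ge c(1+j)$ and the right side is at most $C2^{-j}t_jv$. Otherwise it is at most $C(1+j)2^{-j/2}v$. Both bounds sum over $j$ to at most $Cv$. Since $(A_i-U)^2\le\alpha^2a_i^2$ for these records, part 2 follows. ∎

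### A.3 Proofs of Theorems 3.1 and 3.3

Extend the data to an infinite i.i.d. sequence. For an $m$-set $S$ of indices, let $f(S)$ be the expectation of $\phi(\mathcal M(\boldsymbol\omega(S)))$ over the mechanism and the ordering. Writing $\phi=\int_0^1\mathbf 1\{\phi>t\}\,dt$ and using the concavity of $\pi$ shows that $f$ satisfies the hypothesis of Lemma A.3.

Let $U_k$ be the average of $f$ over the $m$-subsets of $[k]$. Then $U_n=\hat p$, and $U_k\to p$ in probability by the law of large numbers for U-statistics.

Condition on the unordered first $k$ records and on all later records. Then $U_{k-1}=B_i$ for a uniform index $i\in[k]$, and
$$B_i-U_k=-\frac m{k-m}(A_i-U_k).\tag{10}$$
So $U_N,U_{N-1},\dots,U_n$ is a martingale for every $N>n$. Since $n\ge2m$, we also have $\sum_{k>n}m/(k-m)^2\le2m/n$.

*Proof of Theorem 3.1.* We may assume that $p=\alpha$. Indeed, if $p<\alpha$ we increase $\phi$ to $\phi+t(1-\phi)$ for a suitable $t$, and if $p>\alpha$ we decrease it to $\alpha\phi/p$.

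Write $v=v_\pi(\alpha)$. Stop the martingale the first time that $|U_k-\alpha|\ge\gamma\alpha$. Before stopping, $U_k\le2\alpha$. By (10), Lemma A.3 and (2), the increments are bounded in absolute value by
$$\frac{2m}n\pi(2\alpha)\le R:=\frac{4m}n\alpha v,$$
and their conditional variances sum to at most
$$\sum_{k>n}\frac m{(k-m)^2}\,C\alpha^2v\le W:=\frac{2Cm}n\alpha^2v .$$
By Freedman's inequality [22], a martingale with these bounds moves by at least $x$ with probability at most $2\exp(-x^2/(2W+2Rx/3))$.

If $|U_n-\alpha|\ge\gamma\alpha$ and $|U_N-\alpha|\le\zeta$, then the stopped martingale moves by at least $\gamma\alpha-\zeta$. Letting $N\to\infty$ and then $\zeta\to0$ proves the theorem. ∎

*Proof of Theorem 3.3.* By group privacy, $f\ge e^{-m\varepsilon}p$. So $H_k=\log(1/U_k)$ is bounded, and $\mathbb EH_k\to\log(1/p)$.

Let $D=U_{k-1}/U_k-1$. By Lemma A.3, $A_i/U_k\le e^\varepsilon$, so (10) gives $D\ge-2e^\varepsilon m/n\ge-1/2$. Conditionally, $D$ has mean zero. By (6) and Lemma A.2, its conditional second moment is at most $2e^\varepsilon mH_k/(k-m)^2$.

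For $D\ge-1/2$ we have $-\log(1+D)\le-D+D^2$. Hence
$$\mathbb EH_{k-1}\le\Big(1+\frac{2e^\varepsilon m}{(k-m)^2}\Big)\mathbb EH_k .$$
Multiplying over $k>n$ gives $\mathbb EH_n\le\exp(4e^\varepsilon m/n)\log(1/p)\le(1+8e^\varepsilon m/n)\log(1/p)$.

Finally, $\mathbb E(\log(\hat p/p))_+\le\mathbb E\hat p/(ep)=1/e$. The identity $|x|=-x+2x_+$ now gives (3). ∎

### A.4 Proof of Theorem 3.2

*Upper bound.* For $n\ge2m$, the statistic $\min(\hat p,2\alpha)$ has sensitivity at most $4m\pi(\alpha)/n$. To see this, take neighbors that differ at record $i$, and suppose the smaller of their two values of $\hat p$ is below $2\alpha$. They share the same $B_i$, which is at most $4\alpha$. By Lemma A.3, their values of $\hat p$ differ by at most $\frac mn\pi(B_i)\le4m\pi(\alpha)/n$.

Add Laplace noise of scale $4m\pi(\alpha)/(n\varepsilon')$ and compare the result with $(1+\gamma/2)\alpha$. At the stated sample size, the noise is smaller than $\gamma\alpha/4$ in absolute value with probability at least $1-\beta/2$. Apply Theorem 3.1 at levels $\alpha$ and $(1+\gamma)\alpha$, with accuracy $\gamma/8$. With probability at least $1-\beta/2$, it gives $\hat p\le(1+\gamma/4)\alpha$ under the first hypothesis and $\hat p\ge(1+3\gamma/4)\alpha$ under the second. This proves the upper bound.

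For the lower bound we construct two distributions that are hard to distinguish.

**Lemma A.4.** Let $x\in[\alpha,1]$, $2\le\lambda\le\Lambda(x)$ and $\gamma\le1/16$. Let $K=1+\lfloor\log(x/\alpha)/\log\lambda\rfloor$, and suppose that $K\le m$. There are a $\pi$-private mechanism from $\{0,1\}^m$ to $\{0,1\}$ and distributions $P_0,P_1$ under which it outputs $1$ with probabilities $\alpha$ and $(1+\gamma)\alpha$, such that
$$\mathrm{KL}(P_1\|P_0)\le\frac{256\gamma^2}{mK\lambda},\qquad d_{\rm TV}(P_0,P_1)\le\frac{16\gamma}{m\lambda}.$$

*Proof.* Fix $K$ disjoint blocks of $d=\lfloor m/K\rfloor$ positions, so that $dK\ge m/2$. Let $N$ be the number of blocks that contain a $1$. Define
$$g(t)=1+(\lambda-1)(1-e^{-t}),\qquad t_0=\frac1{2\lambda},\qquad u=\frac{\alpha}{g(t_0)^K}\le\alpha .$$
The mechanism outputs $1$ with probability $u\lambda^N$.

For $N<K$ we have $u\lambda^N\le x$, and hence $u\lambda^{N+1}\le\pi(u\lambda^N)\le1$. One record changes $N$ by at most one. By the symmetry of $\pi$, the mechanism is $\pi$-private.

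Let each record be the indicator that a Poisson$(t/d)$ variable is nonzero. The output is then $1$ with probability $u\,g(t)^K$, which equals $\alpha$ at $t_0$. For $t\le1/\lambda$ we have $g(t)\le2$ and $g'(t)\ge\lambda/4$, so $(\log g)'\ge\lambda/8$. The probability therefore reaches $(1+\gamma)\alpha$ at some $t_1\le t_0+8\gamma/(K\lambda)\le1/\lambda$.

Let $P_0,P_1$ correspond to $t_0,t_1$. Comparing the underlying Poisson laws gives $\mathrm{KL}\le(t_1-t_0)^2/(dt_0)$ and $d_{\rm TV}\le(t_1-t_0)/d$. These imply the stated bounds. ∎

*Lower bound, first term.* By the Bretagnolle–Huber inequality [23, Chapter 2], the two error probabilities of any test sum to at least $\frac12e^{-n\mathrm{KL}}$. Since $K\le\log_2(2/\alpha)\le m$ and $\beta\le1/16$, Lemma A.4 gives
$$n^*\ge c\,mK\lambda\,\gamma^{-2}\log(1/\beta).\tag{11}$$

If $\Lambda(x)\ge2$, take $\lambda=\Lambda(x)$. The term of (1) at $x$ is then at most $2K\lambda$. If $\Lambda(x)<2$, that term is at most $2\log(e/\alpha)$. This case is covered by applying (11) with $x=1/4$ and $\lambda=2$, for which $K\ge c\log(e/\alpha)$.

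*Lower bound, second term.* We use the coupling method of [24]. Take $x=\alpha$ and $\lambda=\Lambda(\alpha)\ge2$. Couple $\boldsymbol\omega\sim P_1^n$ and $\boldsymbol\omega'\sim P_0^n$ so that their Hamming distance $H$ has mean $n\,d_{\rm TV}$. Let $\psi$ be the probability that the test chooses the second hypothesis. Group privacy and Jensen's inequality give
$$\beta\ge\mathbb E\psi(\boldsymbol\omega')\ge\mathbb E\big[\psi(\boldsymbol\omega)e^{-\varepsilon'H}\big]\ge(1-\beta)\exp\Big(-\frac{\varepsilon'n\,d_{\rm TV}}{1-\beta}\Big).$$
Hence $n^*\ge c\,m\Lambda(\alpha)\log(1/\beta)/(\gamma\varepsilon')$.

*General nontrivial $\pi$.* For $\varepsilon'=\infty$, the condition $\pi(1/4)\ge1/2$ was used only to obtain the term $\log(e/\alpha)$. We now obtain that term without it.

If $\pi$ is not the identity, concavity gives $\pi(x)\ge x+(e^\varepsilon-1)\min(x,1-x)$ for some $\varepsilon>0$. Every $\varepsilon$-DP mechanism is then $\pi$-private. Use the mechanism $\mathbf 1\{\sum_i\omega_i+\mathrm{Lap}(1/\varepsilon)>m/2\}$ on Bernoulli$(\frac12+\frac t{2\sqrt m})$ records. Its output probability tends to $\Phi(t)$ as $m\to\infty$.

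Choose $t_0,t_1$ with $\Phi(t_0)=(1-\gamma)\alpha$ and $\Phi(t_1)=(1+2\gamma)\alpha$. Between them $(\log\Phi)'\ge c\sqrt{\log(e/\alpha)}$, so $t_1-t_0\le C\gamma/\sqrt{\log(e/\alpha)}$. For large $m$, the two distributions satisfy the two hypotheses, and their divergence is at most $C\gamma^2/(m\log(e/\alpha))$. The Bretagnolle–Huber inequality completes the proof. ∎

### A.5 Proof of Theorem 4.4

**Lemma A.5.** Consider a call made by `TailSub` at size $k$, with nominal level $a$ and output $Y$. Fix $t\in\mathbb R$, and let $p$ be the sampling probability that the called mechanism exceeds $t$.

- If $p\le ae^{-2\gamma_k}$, then $\mathbb P(Y>t)\le5e^{-2\ell}$.
- If $p\ge ae^{2\gamma_k}$, then $\mathbb P(Y\le t)\le5e^{-2\ell}$.

*Proof.* Write $\gamma=\gamma_k$. By (5), $\mathbb P(Y>t)=\mathbb P(V<\hat p)$, where $V$ is independent of the data.

We have $\mathbb P(|\xi|>\gamma/2)=e^{-2\ell}$. Chernoff's bound gives $\mathbb P(|\log(\Gamma_r/r)|>\gamma/2)\le2e^{-r\gamma^2/12}\le2e^{-2\ell}$. So $V\in[ae^{-\gamma},ae^\gamma]$ except with probability $3e^{-2\ell}$.

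The levels $ae^{\pm2\gamma}$ lie in $[\alpha/(2e),1/2]$. On this range $v_\pi\le11\bar v$, by Claim A.1. Apply Theorem 3.1 at these levels with accuracy $\gamma/2$. By (4), its exponent is at least $100\ell/44>2\ell$. So, except with probability $2e^{-2\ell}$, we have $\hat p<ae^{-\gamma}$ in the first case and $\hat p>ae^\gamma$ in the second. ∎

*Proof of Theorem 4.4.* Consider the lower endpoint. Choose $z_-<z_0<z_+$ at which the upper tail of $Z_n$ equals $\frac\alpha2e^{6\gamma_m}$, $\frac\alpha2$ and $\frac\alpha2e^{-6\gamma_m}$, respectively. Since $6\gamma_m\le1$, all three points lie in the range covered by Definition 4.3.

Let $z_k^\pm=\tau_k(y_k^\pm-\theta^*)$. By admissibility and Lemma A.5, each of the following inequalities fails with probability at most $5e^{-2\ell}$:
$$z_k^-\le z_0<z_k^+\quad(k\in\mathcal G,\ k\ge m),\qquad z_m^->z_-,\qquad z_m^+\le z_+.\tag{12}$$
Counting both endpoints, the total failure probability is at most $40|\mathcal G|\alpha^2/n^2\le\alpha/n$. Assume from now on that no inequality fails.

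The rescaling in Algorithm 2 gives the exact identity
$$\tau_n(\theta_k^\pm-\theta^*)=\frac{\tau_n}{\tau_n-\tau_k}(Z_n-z_k^\pm).$$
We claim that after step $m$, and after every later step,
$$\min_{1\le s\le c_\tau}s(Z_n-z_+)\ \le\ \tau_n(\underline\theta-\theta^*)\ \le\ \max_{1\le s\le c_\tau}s(Z_n-z_-).\tag{13}$$
At step $m$, both $\theta_m^\pm$ satisfy these bounds by (12), so the median does too. At a later step $k$, the old value satisfies both bounds, $\theta_k^-$ satisfies the lower bound, and $\theta_k^+$ satisfies the upper bound. The median again satisfies both. This proves (13), which is the statement about endpoints.

By (13), $Z_n>z_+$ implies $\underline\theta>\theta^*$, and $\underline\theta>\theta^*$ implies $Z_n>z_-$. The upper endpoint is symmetric, and the two tail events of $Z_n$ are disjoint. Therefore
$$\alpha e^{-6\gamma_m}-\frac\alpha n\le\mathbb P(\theta^*\notin[\underline\theta,\overline\theta])\le\alpha e^{6\gamma_m}+\frac\alpha n .$$
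Finally, $e^{6\gamma_m}-1\le11\gamma_m$ and $1/n\le\gamma_m$. ∎

### A.6 Proof of Corollary 4.5

By definition, $\ell\log(1/\alpha)/n=\eta^{2+1/\rho}$.

For part 1, let $m$ be the smallest power of two that is at least $\eta^{-1/\rho}$. Then $\eta\le\gamma_m=O_\varepsilon(\eta)$, so $m\in\mathcal G$ when $\eta$ is small. For $k\ge m$ we have $\Delta(k)\le\eta\le\gamma_k$, so $m$ is admissible.

For part 2, let $m=\lceil\eta^{-1/\rho}\rceil\le n$ and $\gamma=4c\eta$, where $c$ is the constant in the statement. Apply Lemma A.4 at level $\alpha/2$, for $(\log2)$-DP, with $x=1/4$ and $\lambda=2$.

Let $\mathcal M_k$ output $(I+X)/\tau_k$, where $X$ is independent and uniform on $[0,1]$. For $k\ge m$, the bit $I$ is the output of the mechanism of Lemma A.4 on the first $m$ records. For $k<m$, it is an independent Bernoulli$(\alpha/2)$ variable. Take $\theta^*=0$.

Under both $P_0$ and $P_1$, we have $\Delta(k)=0$ for $k\ge m$, and $\Delta(k)\le\gamma\le k^{-\rho}$ for $k<m$. Both problems therefore belong to the class.

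There is a point $z^*>1$ at which the upper tail of $Z_n$ is $\frac\alpha2(1+\gamma)^{-1/2}$ under $P_0$ and $\frac\alpha2(1+\gamma)^{1/2}$ under $P_1$. An output with the stated accuracy lies below $z^*$ under $P_0$ and above $z^*$ under $P_1$. It thus distinguishes the two distributions with error probability at most $\alpha/n$. The argument for (11) then gives
$$n\ge c'\,\frac{m\,\ell\log(1/\alpha)}{\gamma^2}\ge\frac{c'n}{16c^2}$$
for an absolute constant $c'>0$. This is impossible when $c$ is small enough. ∎

## B More related work

On general product spaces, rare events need not satisfy hypercontractive estimates. Keevash, Lifshitz, Long and Minzer [25] recover such estimates for functions that no small set of coordinates can boost. Privacy plays a similar role in Lemma A.3, where the permitted boost varies with the value of the function.

Soloff, Barber and Willett [26], and more generally Barber and Samworth [27], bound the leave-one-out changes of an ensemble average on an additive scale, for any base algorithm. Lemma A.3 is a relative-error counterpart for private algorithms. Luo and Barber [28] show that the ratio $n/m$ limits black-box evaluation of general learning algorithms.

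The Gamma representation in (5) is the one behind Huber's relative-error estimator of a Bernoulli mean [29]. Hidden randomization of the number of trials also appears in the private selection framework of [30]. For non-private, data-driven choices of the resample size with asymptotic guarantees, see Bickel and Sakov [31].
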